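# Sliding Scales: Optimal Ratings When Quality Has Many Levels

Claude

*Autonomous unpublished manuscript*

A platform learns a product's quality from reviewers who answer coarse questions more often than fine ones. I study its design problem with any finite number of quality levels, allowing each question to depend on earlier answers. Suppose that an experience is quality plus a log-concave taste shock, and that submission depends only on the format of the question. Then the optimal learning rate in every finite decision problem without ties equals the two-state rate for the closest qualities that call for different actions. This rate is attained by full reviews or by a rating scale that slides after each rating. For general signals with a common support, I give a concavity condition under which a single policy is optimal for all such decision problems at once. Under a uniqueness assumption the condition is also necessary. For binary ratings and taste densities proportional to $\exp(-|x|^\alpha)$, $\alpha\ge1$, such a policy exists for all finite state spaces and all submission rates if and only if $\alpha\le 2$.

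## 1 Introduction

Simple questions get more answers. A platform that replaces written reviews with a thumbs-up button hears from more customers and learns less from each. Murphy (2025) measures this trade-off when the product is either good or bad. In his model every review system has an index, the product of its submission rate and its learning efficiency, which ranks systems for all decision problems. For weak signals and generalized normal tastes, the best binary rating beats a full review once it is submitted 3.25 times as often.

Products have more than two possible qualities, and this changes the problem. A threshold that separates poor products from mediocre ones says little about whether a good product is excellent. The best threshold therefore depends on the decision to be made. If the decision requires many distinctions over a wide range, the learning rate of any fixed star scale is close to zero, and no advantage in participation can rescue it (Proposition 1).

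A natural response is to let the question depend on earlier answers. It is not obvious that this is enough. Learning rates are determined by the rare histories in which reviews mislead the platform, and on those histories an adaptive platform may also ask the wrong questions. Indeed, the optimal error exponent for adaptive experimentation with a fixed sample has been described as a hard problem even with three states (Nitinawarat, Atia, and Veeravalli 2013).

This paper solves the platform's problem when experiences equal quality plus a log-concave taste shock and submission rates depend only on the format. Under these assumptions, additional states do not reduce the optimal learning rate. That rate is the one the platform would obtain if it were told that quality is one of the two closest levels requiring different actions (Theorem 2). This holds for any number of rating categories and any signal strength. The comparison class contains all adaptive policies, including those that mix formats or ask questions without a threshold form.

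The optimal rating system is a *sliding scale*. The platform takes the best two-state scale, attaches a score to each category, and shifts all thresholds by a small multiple of the score after each rating. The mechanism is that the log-probability of each category is concave in the position of the scale. Positioning the scale is then an online convex optimization problem. Along every history, including the misleading ones, the sliding scale does nearly as well for each pair of qualities as a scale designed for that pair.

I also ask whether the designer can still ignore how the reviews will be used. For arbitrary signals with a common support, one policy is optimal for every decision problem if an envelope of Hellinger transforms satisfies Jensen's inequality at one specified point for each pair of states. When those points are unique, the condition is necessary as well (Theorem 1).

For binary ratings, the answer turns on taste heterogeneity. Consider the rule that asks whether an experience exceeded a benchmark, raises the benchmark after a yes, and lowers it by the same amount after a no. It is optimal among binary policies for all decision problems simultaneously under normal, logistic and Laplace tastes, and under a nonparametric class containing them. For generalized normal tastes that are more homogeneous than normal, and submission rates near one, there are four-state environments in which no policy has this property (Theorem 3).

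Section 2 sets out the model. Section 3 contains the two general theorems, and Section 4 treats binary ratings. Section 5 covers a continuum of qualities and infrequent revisions, and Section 6 concludes. The proofs are in the Appendix.

### 1.1 Related Literature

The model of participation and the two-state benchmark come from Murphy (2025), who builds on the large-sample comparisons of Chernoff (1952), Torgersen (1981), and Moscarini and Smith (2002). Acemoglu et al. (2022) compare learning speeds across rating systems when buyers select themselves. Hu, Ahn, and Jasin (2026) compare feedback formats with different completion rates. Garg and Johari (2019) optimize a fixed binary rating over many quality levels, and Shan, Sun, and Wang (2026) allow several scales and adaptive ones. In the last two papers the designer chooses the probability of a positive rating at each quality, and the optimal adaptive design is a noiseless binary search. Here the designer cannot remove taste noise.

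Mathematically, the problem is one of decentralized detection. Tsitsiklis (1988) solves it for many hypotheses without feedback. With two hypotheses, adapting the experiment does not improve the exponent (Hayashi 2009; Tay 2012). With more, Nitinawarat, Atia, and Veeravalli (2013) show that it can, and they and Naghshvar and Javidi (2013) bound the optimal exponent. The upper bound in Lemma 1 belongs to this literature. It is not attainable in general, as Berlekamp's (1964) results on coding with feedback show. To my knowledge, Theorem 2 is the first result showing that it is attained for quantized log-concave location families. Degenne (2023) asks whether uniformly optimal fixed-budget algorithms exist in bandit problems. Theorem 1 answers a related question for finitely many states, with the pairwise exponents as the benchmark.

The up-and-down rule goes back to Dixon and Mood (1948) and Robbins and Monro (1951). Kipnis and Duchi (2022) prove that, with averaging, rules of this kind minimize asymptotic mean squared error among one-bit schemes for a class of symmetric log-concave densities. That criterion depends on typical histories, and one revision of the threshold suffices for it. Work on noisy search with monotone response probabilities does control rare errors, but determines their exponent only up to a constant factor (Cheshire, Ménard, and Carpentier 2021; Gretta and Price 2023). Optimal thresholds for weak signals in generalized normal noise are studied by Wang, Zhu, and Xu (2018) and Murphy (2025).

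Two tools are borrowed from learning in games. The sufficiency part of Theorem 1 is an approachability argument (Blackwell 1956) with an exponential-weights potential (Cesa-Bianchi and Lugosi 2006). Theorem 2 uses the regret bound of Zinkevich (2003).

## 2 Model

The state $\theta$ belongs to a finite set $\Theta$ with $M\ge2$ elements. Reviewers $t=1,\dots,N$ arrive in order. Given $\theta$, their signals $S_t\in\mathbb R$ are independent with density $f_\theta$. These distributions are mutually absolutely continuous.

A *review system* $r$ is a measurable map from signals to reviews, together with a submission probability $p_r\in(0,1]$. A reviewer facing $r$ reports $r(S_t)$ with probability $p_r$, independently of everything else. Otherwise the platform records $\emptyset$. Let $P^r_\theta$ be the distribution of this outcome.

The platform has a *menu* $\mathcal R$ of review systems. A *policy* $\sigma$ selects $r_t\in\mathcal R$ as a measurable function of $N$ and the earlier outcomes, possibly at random. Let $\mathbb P^N_\theta$ be the resulting distribution of the history of questions and outcomes.

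A *decision problem* $\mathcal D$ consists of a prior on $\Theta$, a finite action set, and a utility function. I assume throughout that each state in the support of the prior has a unique optimal action, and that these actions are not all equal. A pair of states is *relevant* if both are in the support and their optimal actions differ.

The decision maker sees the history and acts optimally. Let $\Delta_N$ be the difference between her expected utility under full information and her actual expected utility. The *learning rate* is

$$\Lambda(\sigma;\mathcal D):=\liminf_{N\to\infty}-\frac1N\log\Delta_N .$$

**Definition 1.** A policy $\sigma$ is *universally optimal* if $\Lambda(\sigma;\mathcal D)\ge\Lambda(\sigma';\mathcal D)$ for every policy $\sigma'$ and every decision problem $\mathcal D$.

### 2.1 Discussion of Model

Murphy (2025) studies the case of two states and a constant policy. I retain his assumptions that reviewers answer truthfully and that the platform can place thresholds where it likes. In practice, moving a threshold means changing the wording of a question or the reference product named in it.

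Priors need not have full support. The same reviews may be read by users who have already ruled out different qualities, and a universally optimal policy serves all of them.

Section 3.1 uses only the fact that outcomes are generated from signals in a way that does not depend on the state. It therefore also covers submission probabilities that vary with the signal. The later sections require them to be constant within a format.

## 3 Quantifying Information Loss with Many States

I first reduce learning rates to comparisons between pairs of states, and determine when one policy can be optimal for all pairs. I then solve the platform's problem for log-concave tastes.

### 3.1 One Policy for Every Decision Problem

For a pair $A=\{\theta,\theta'\}$, define the *overlap* and its exponent by

$$O_N(A):=\int\min\{d\mathbb P^N_\theta,d\mathbb P^N_{\theta'}\},\qquad E_A(\sigma):=\liminf_{N\to\infty}-\frac1N\log O_N(A).$$

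For a probability vector $\lambda$ on $\Theta$, define the Hellinger transform of $r$ and its envelope over the menu by

$$h_r(\lambda):=\int\prod_\theta (dP^r_\theta)^{\lambda_\theta},\qquad H(\lambda):=\sup_{r\in\mathcal R}\{-\log h_r(\lambda)\}.$$

The function $H$ is finite and continuous (Appendix A.1). Let $C_A$ be its maximum over the vectors supported on $A$, and let $\lambda^A$ be a maximizer. Thus $C_A$ is the highest Chernoff information that the menu offers for the pair $A$.

**Lemma 1.** *For every policy and decision problem, $\Lambda(\sigma;\mathcal D)$ is the minimum of $E_A(\sigma)$ over relevant pairs. Moreover, $E_A(\sigma)\le C_A$. A policy is universally optimal if and only if $E_A(\sigma)=C_A$ for every pair $A$.*

A universally optimal policy must therefore do as well for each pair as if every question had been chosen for that pair. Whether this is possible can be read from the one-period function $H$.

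**Theorem 1.** *Consider the condition that, for every probability distribution $\pi$ over pairs,*

$$H\Big(\sum_A\pi_A\lambda^A\Big)\ \ge\ \sum_A\pi_AH(\lambda^A).\tag{1}$$

*(i) If (1) holds for some choice of maximizers $\lambda^A$, a universally optimal policy exists.*

*(ii) If every maximizer $\lambda^A$ is unique and a universally optimal policy exists, then (1) holds.*

To interpret (1), think of $\pi$ as putting more weight on the pairs for which learning has fallen behind. The condition says that, whatever the weights, some question keeps up the required pace on average. Reweighting after each answer then keeps every pair on schedule.

If (1) fails, a short initial run of ambiguous answers puts some pair behind, whichever questions are asked. That pair cannot catch up, since $C_A$ is already its maximum speed.

### 3.2 Sliding Scales and Log-Concave Tastes

**Assumption 1.** The states lie in a known interval $[\underline\theta,\overline\theta]$ of length $R>0$. Signals are $S_t=\theta+\epsilon_t$, where the taste shocks are i.i.d. with a continuous, positive, log-concave density $f$ and distribution function $F$.

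The menu is now generated by a finite set of *formats* $\mathcal K\subset\{2,3,\dots\}\cup\{\infty\}$. Format $k$ permits every measurable map with at most $k$ values and has submission probability $p_k$. Format $\infty$ permits every measurable map, including the full review $r(x)=x$.

For a map $r$, let $\gamma^r_\theta$ be the distribution of $r(\theta+\epsilon_t)$. The best two-state learning efficiency of format $k$ is

$$\nu_k(\mu):=\sup_{r\text{ in format }k}\ \max_{s\in[0,1]}\Big\{1-\int(d\gamma^r_{-\mu})^s(d\gamma^r_{\mu})^{1-s}\Big\}.$$

For finite $k$, the supremum is attained by a partition into intervals and a weight $s\in(0,1)$. For $k=\infty$ it is attained by the full review. Non-submission contributes $1-p_k$ to the Hellinger transform, so every pair at distance $2\mu$ has

$$C_A=C(\mu):=-\log\Big(1-\max_{k\in\mathcal K}p_k\nu_k(\mu)\Big).\tag{2}$$

The *resolution* of a decision problem is half the smallest distance between the states of a relevant pair. By Lemma 1, no policy learns faster than $C(\mu)$ in a problem with resolution $\mu$. Thresholds set in advance can fall far short of this bound.

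**Proposition 1.** *Suppose that Assumption 1 holds, $\Theta=\{0,2\mu,\dots,2(M-1)\mu\}$, and all pairs are relevant. Let $v<1$ be the total variation distance between $f$ and its shift by $2\mu$. Any policy that uses partitions into at most $k$ intervals, chosen independently of earlier outcomes, has learning rate at most*

$$\frac{k-1}{(M-1)(1-v)}.$$

This bound vanishes as $M$ grows, while the rate of full reviews does not depend on $M$. To avoid the loss, the thresholds must move.

Fix $\mu>0$, a weight $s\in(0,1)$, and a partition of $\mathbb R$ into nondegenerate intervals $I_1,\dots,I_k$, with $k\ge2$. Define

$$\phi_j(z):=\log\int_{I_j}f(x-z)\,dx,\qquad \psi_j(z):=s\phi_j(z-\mu)+(1-s)\phi_j(z+\mu).$$

The *score* of category $j$ is $\zeta_j:=\psi_j'(0)$. Let $\bar\zeta:=\max_j|\zeta_j|$. This is positive because the top category has a positive score.

**Definition 2.** The *sliding scale* starts from any benchmark $b_1\in[\underline\theta,\overline\theta]$. While the benchmark is $b_n$, reviewers are asked which of $b_n+I_1,\dots,b_n+I_k$ contains their signal. If the $n$th submitted rating is $j$, the benchmark becomes

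$$b_{n+1}=\Pi\Big(b_n+\frac{R}{\sqrt n}\cdot\frac{\zeta_j}{\bar\zeta}\Big),$$

where $\Pi$ is the projection onto $[\underline\theta,\overline\theta]$.

The policy stores only the benchmark and the number of ratings. It does not depend on $N$ or on where the states lie in the interval.

**Lemma 2.** *Suppose that Assumption 1 holds and ratings are submitted with probability $p$. For every $N$, and all $\theta,\theta'\in[\underline\theta,\overline\theta]$ with $\theta'-\theta\ge2\mu$, the sliding scale satisfies*

$$O_N(\{\theta,\theta'\})\le \exp\Big(\tfrac32R\bar\zeta\sqrt N\Big)\Big(1-p+p\sum_je^{\psi_j(0)}\Big)^N .$$

The second factor is the Chernoff bound for a scale placed correctly between two known states. The first factor is the cost of not knowing where to place it. That cost is subexponential and does not depend on the number of states, which gives the main result.

**Theorem 2.** *Suppose that Assumption 1 holds and the menu is generated by the formats $\mathcal K$. For every finite state space and every decision problem $\mathcal D$ with resolution $\mu$,*

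$$\max_\sigma\Lambda(\sigma;\mathcal D)=-\log\Big(1-\max_{k\in\mathcal K}p_k\nu_k(\mu)\Big).$$

*If a finite $k$ maximizes $p_k\nu_k(\mu)$, the sliding scale built from a partition and weight attaining $\nu_k(\mu)$ is optimal. If $k=\infty$ is a maximizer, asking everyone for a full review is optimal.*

The platform therefore needs to know only one feature of the decision problem, its resolution. It gains nothing in rate from combining formats. Ratings with $k$ categories are strictly faster than full reviews exactly when

$$\frac{p_k}{p_\infty}>\frac{\nu_\infty(\mu)}{\nu_k(\mu)}.$$

The right side is the two-state learning loss, so results on that loss now apply to any finite state space. For example, take $f_\alpha(x)\propto\exp(-|x|^\alpha)$ with $\alpha\ge1$. Murphy (2025, Theorem 2 and Proposition 1) shows that $\nu_\infty(\mu)/\nu_2(\mu)<3.25$ for all sufficiently small $\mu$. Hence, if $p_2\ge3.25\,p_\infty$, a binary sliding scale beats full reviews in every problem with a sufficiently small resolution, however many qualities there are.

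**Remark 1.** Relabeling signals by a strictly increasing bijection does not change the platform's problem. Theorem 2 therefore also covers proportional-odds and proportional-hazards families, which can be transformed into logistic and extreme-value location families.

## 4 Application: Binary Ratings and Heterogeneity

The sliding scale generally depends on the resolution. This section shows when that dependence disappears for binary ratings.

A binary sliding scale amounts to grading on a curve. Away from the ends of the interval, its benchmark has no drift when the probability of a positive rating is $|\zeta_1|/(|\zeta_1|+\zeta_2)$. This target share is the same for every quality. The simplest target is one half.

**Definition 3.** The *up-and-down rule* asks whether the signal exceeds $b_n$. After the $n$th submitted rating it sets $b_{n+1}=\Pi(b_n\pm R/\sqrt n)$, with the plus sign after a yes.

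**Assumption 2.** The density $f$ is even, and $V:=-\log f$ is twice differentiable on $(0,\infty)$, with $V''$ nonincreasing there.

The normal distribution, for which $V''$ is constant, is a boundary case. The assumption also holds for the logistic distribution and for $f_\alpha$ with $1\le\alpha\le2$. It fails for $\alpha>2$, the case that Murphy (2025) interprets as more homogeneous tastes.

**Theorem 3.** *Suppose that Assumption 1 holds and $\mathcal K=\{2\}$.*

*(i) Under Assumption 2, the up-and-down rule is universally optimal for every finite state space in $[\underline\theta,\overline\theta]$ and every $p_2$. In a problem with resolution $\mu$, its learning rate is*

$$-\log\Big(1-p_2+2p_2\sqrt{F(\mu)F(-\mu)}\Big).$$

*(ii) If $f=f_\alpha$ with $\alpha>2$, there are a set of four states and a number $\bar p<1$ such that no policy is universally optimal when $p_2>\bar p$.*

*In particular, for $f_\alpha$ with $\alpha\ge1$, a universally optimal binary policy exists for all finite state spaces and all submission rates if and only if $\alpha\le2$.*

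In case (i), the designer needs to know only an interval containing the possible qualities. The rule does not use the prior, the utility function, the number of reviewers, or the particular taste distribution. These matter only to the user who interprets the ratings.

In case (ii), users disagree about the curve. Those who must separate nearby qualities want a lopsided question, while those who must separate distant qualities want a balanced one. Adaptation can find the right position for the scale, but it cannot serve both groups optimally.

Under normal tastes, the choice between ratings and reviews has a sharp answer that covers all uses.

**Corollary 1.** *Suppose that Assumption 1 holds with normal taste shocks. If $p_2\ge\frac\pi2p_\infty$, the up-and-down rule learns at least as fast as full reviews in every decision problem on every finite state space. If $p_2<\frac\pi2p_\infty$, full reviews learn strictly faster than every binary policy in all problems with a sufficiently small resolution.*

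The constant $\pi/2$ is the classical loss from observing only the sign of a weak normal signal. The corollary shows that it suffices for every number of states and every signal strength, with a single policy.

## 5 Extensions

### 5.1 A Continuum of Qualities

Suppose that quality can be any point of $[\underline\theta,\overline\theta]$ and the platform wants to publish a score $\hat\theta$ within $\mu$ of the truth. Because Lemma 2 is uniform over pairs, it also yields the exact minimax rate for this problem.

**Proposition 2.** *Suppose that Assumption 1 holds, the menu is generated by $\mathcal K$, and $0<2\mu<R$. Then*

$$\lim_{N\to\infty}-\frac1N\log\ \inf_{\sigma,\hat\theta}\ \sup_{\theta\in[\underline\theta,\overline\theta]}\mathbb P^N_\theta\big(|\hat\theta-\theta|>\mu\big)=C(\mu).$$

The score used in the proof balances the likelihoods at $\hat\theta-\mu$ and $\hat\theta+\mu$, a device due to Huber (1968).

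### 5.2 Infrequent Revisions

A platform may be unable to change its question after each rating. Suppose that it divides reviewers into $T$ equal batches and revises the benchmark only between batches. After batch $i$, it adds $R/(\bar\zeta\sqrt i)$ times the batch's average score, counting non-submissions as zero, and then projects.

The proof of Lemma 2 applies with $T$ updates whose total scores are bounded by $\bar\zeta N/T$. The first factor in the lemma becomes $\exp(\frac32R\bar\zeta N/\sqrt T)$. The learning rate is therefore within $\frac32R\bar\zeta/\sqrt T$ of the optimum for that format.

## 6 Conclusion

Fixed rating scales can lose an arbitrarily large share of the learning rate when quality has many levels. With additive log-concave tastes, sliding the scale removes all of the loss beyond that found in the two-state model. Under Assumption 2, one binary rule is moreover optimal for every user.

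Two questions remain open. I have not determined which taste distributions admit a universally optimal policy with three or more categories, although Theorem 1 gives a test that involves only one period. I also do not know whether Theorem 3(ii) holds at low submission rates.

## References

Acemoglu, D., A. Makhdoumi, A. Malekian, and A. Ozdaglar (2022): "Learning from reviews: The selection effect and the speed of learning". *Econometrica* 90(6).

Berlekamp, E. R. (1964): *Block Coding with Noiseless Feedback*. PhD thesis, MIT.

Blackwell, D. (1956): "An analog of the minimax theorem for vector payoffs". *Pacific Journal of Mathematics* 6(1).

Cesa-Bianchi, N. and G. Lugosi (2006): *Prediction, Learning, and Games*. Cambridge University Press.

Chernoff, H. (1952): "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations". *Annals of Mathematical Statistics* 23(4).

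Cheshire, J., P. Ménard, and A. Carpentier (2021): "Problem dependent view on structured thresholding bandit problems". *International Conference on Machine Learning*.

Degenne, R. (2023): "On the existence of a complexity in fixed budget bandit identification". *Conference on Learning Theory*.

Dixon, W. J. and A. M. Mood (1948): "A method for obtaining and analyzing sensitivity data". *Journal of the American Statistical Association* 43.

Garg, N. and R. Johari (2019): "Designing optimal binary rating systems". *International Conference on Artificial Intelligence and Statistics*.

Gretta, L. and E. Price (2023): "Sharp noisy binary search with monotonic probabilities". arXiv:2311.00840.

Hayashi, M. (2009): "Discrimination of two channels by adaptive methods and its application to quantum system". *IEEE Transactions on Information Theory* 55(8).

Hu, R., H.-S. Ahn, and S. Jasin (2026): "Designing customer feedback for subscription boxes". arXiv:2610.34726.

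Huber, P. J. (1968): "Robust confidence limits". *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 10.

Kipnis, A. and J. C. Duchi (2022): "Mean estimation from one-bit measurements". *IEEE Transactions on Information Theory* 68(9).

Moscarini, G. and L. Smith (2002): "The law of large demand for information". *Econometrica* 70(6).

Murphy, M. J. H. (2025): "Reviews or ratings: Quantifying information loss from coarsening". Working paper, University of Pennsylvania, version of April 9.

Naghshvar, M. and T. Javidi (2013): "Sequentiality and adaptivity gains in active hypothesis testing". *IEEE Journal of Selected Topics in Signal Processing* 7(5).

Nitinawarat, S., G. Atia, and V. V. Veeravalli (2013): "Controlled sensing for multihypothesis testing". *IEEE Transactions on Automatic Control* 58(10).

Prékopa, A. (1973): "On logarithmic concave measures and functions". *Acta Scientiarum Mathematicarum* 34.

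Robbins, H. and S. Monro (1951): "A stochastic approximation method". *Annals of Mathematical Statistics* 22(3).

Shan, L., A. Sun, and J. Wang (2026): "Two is better than one: Optimizing binary rating scales for online platforms". arXiv:2611.23626.

Tay, W. P. (2012): "The value of feedback in decentralized detection". *IEEE Transactions on Information Theory* 58(12).

Torgersen, E. N. (1981): "Measures of information based on comparison with total information and with total ignorance". *Annals of Statistics* 9(3).

Tsitsiklis, J. N. (1988): "Decentralized detection by a large number of sensors". *Mathematics of Control, Signals and Systems* 1(2).

— (1993): "Extremal properties of likelihood-ratio quantizers". *IEEE Transactions on Communications* 41(4).

Wang, G., J. Zhu, and Z. Xu (2018): "Asymptotically optimal one-bit quantizer design for weak-signal detection in generalized Gaussian noise and lossy binary communication channel". arXiv:1805.03024.

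Zinkevich, M. (2003): "Online convex programming and generalized infinitesimal gradient ascent". *International Conference on Machine Learning*.

## A Proofs

Each impossibility argument below gives a lower bound on an overlap, or on a weighted sum of overlaps, that is uniform over deterministic policies. Conditioning on the platform's randomization extends it to all policies, so I take policies to be deterministic. Whenever an auxiliary weight maximizes a continuous function, I take the smallest maximizer, which is a measurable choice. Relative entropy is denoted by $D(\cdot\|\cdot)$.

### A.1 Preliminaries

Let $\bar P^r:=\sum_\theta P^r_\theta$ and $g^r_\theta:=dP^r_\theta/d\bar P^r$. These densities lie in $(0,1]$ almost everywhere. Integrals over histories are taken against the measure that draws each outcome $y_t$ from $\bar P^{r_t}$. The density of the history in state $\theta$ is then $L_\theta=\prod_tg^{r_t}_\theta(y_t)$.

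Put $a_0:=\int\min_\theta f_\theta>0$. Every $P^r_\theta$ dominates the image of the measure with density $\min_\theta f_\theta$, so $a_0\le h_r(\lambda)\le1$.

For $\kappa\in(0,1)$, let $G_r^\kappa:=\{y:g^r_\theta(y)\ge\kappa\text{ for all }\theta\}$.

**Lemma 3.** *The quantity $\omega(\kappa):=\sup_r\bar P^r\big((G^\kappa_r)^c\big)$ tends to zero as $\kappa\to0$.*

*Proof.* Fix $r$ and $\theta$, and let $Y:=\{g^r_\theta<\kappa\}$. Then $P^r_\theta(Y)\le M\kappa$. Let $u(x)$ be the probability that signal $x$ produces an outcome in $Y$, and let $\bar f:=\sum_{\theta'} f_{\theta'}$. We have

$$\bar P^r(Y)=\int u\bar f\le\kappa^{-1/2}\int uf_\theta+\int_{\{\bar f>\kappa^{-1/2}f_\theta\}}\bar f .$$

The first term is at most $M\sqrt\kappa$. The second does not depend on $r$ and vanishes as $\kappa\to0$ by mutual absolute continuity. Summing over $\theta$ proves the claim. □

From now on, $\kappa$ is small enough that $\omega(\kappa)\le a_0/2$. Let $h^\kappa_r(\lambda)$ be the integral defining $h_r(\lambda)$, restricted to $G^\kappa_r$. Then

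$$0\le\log h_r(\lambda)-\log h^\kappa_r(\lambda)\le\delta(\kappa):=-\log\big(1-\omega(\kappa)/a_0\big),\tag{3}$$

and $\delta(\kappa)\to0$. The functions $\log h_r^\kappa$ are Lipschitz in $\lambda$, uniformly in $r$. By (3), $H$ and each $\log h_r$ are uniform limits of Lipschitz functions, and hence are continuous.

Call $Q$ a *tilt of $r$* if, for some $\lambda$, its density with respect to $\bar P^r$ is

$$\mathbb 1_{G_r^\kappa}\prod_\theta(g_\theta^r)^{\lambda_\theta}\big/h^\kappa_r(\lambda).$$

On $G_r^\kappa$, every tilt satisfies $|\log(dQ/dP^r_\theta)|\le K_\kappa:=\log(2/(a_0\kappa))$ for every $\theta$.

**Lemma 4.** *Assign a tilt $Q_r$ to each $r$. Let $\mathbb Q$ be the law of an $n$-period history when outcomes are drawn from $Q_{r_t}$. With $\mathbb Q$-probability at least $1/2$,*

$$\log\frac{d\mathbb Q}{d\mathbb P^n_\theta}\le\sum_{t\le n}D(Q_{r_t}\|P^{r_t}_\theta)+K_\kappa\sqrt{2Mn}\qquad\text{for every }\theta.$$

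*Proof.* Under $\mathbb Q$, the left side minus the sum is a mean-zero martingale with variance at most $nK_\kappa^2$. Apply Chebyshev's inequality and a union bound. □

For a pair $A=\{\theta,\theta'\}$, write $h_r(s)$ and $H_A(s)$ for the values of $h_r$ and $H$ at the vector with weight $s$ on $\theta$ and $1-s$ on $\theta'$.

**Lemma 5.** *(i) If $-\log h_r(s)\le sc+(1-s)c'$ for all $s\in[0,1]$, then some tilt $Q$ of $r$ satisfies*

$$D(Q\|P^r_\theta)\le c+\delta(\kappa),\qquad D(Q\|P^r_{\theta'})\le c'+\delta(\kappa).$$

*(ii) There is a sequence $\xi_n=o(n)$ with the following property. If $H_A(s)\le sc+(1-s)c'$ for all $s\in[0,1]$, then for every policy and all $a,a'>0$,*

$$\int\min\{a\,d\mathbb P^n_\theta,\ a'\,d\mathbb P^n_{\theta'}\}\ge e^{-\xi_n}\min\{ae^{-nc},\ a'e^{-nc'}\}.$$

*Proof.* The function $\varphi(s):=-\log h^\kappa_r(s)$ is smooth and concave. By (3), it lies below the line $l(s):=sc+(1-s)c'+\delta(\kappa)$. Choose $s$ to maximize $\varphi-l$ on $[0,1]$. By the first-order condition, the tangent to $\varphi$ at $s$ also lies below $l$ on $[0,1]$. Differentiating under the integral shows that the tilt with weight $s$ satisfies

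$$D(Q\|P^r_\theta)=\varphi(s)+(1-s)\varphi'(s),\qquad D(Q\|P^r_{\theta'})=\varphi(s)-s\varphi'(s).\tag{4}$$

These are the values of the tangent at $1$ and $0$, which proves (i).

For (ii), use these tilts in Lemma 4 and integrate over the event given there. This yields the inequality with $n\delta(\kappa)+K_\kappa\sqrt{2Mn}+\log2$ in place of $\xi_n$. Let $\xi_n$ be the infimum of this expression over $\kappa$. □

### A.2 Proofs for Section 3

*Proof of Lemma 1.* At every history, the chosen action is wrong in at least one state of each relevant pair. Hence $\Delta_N$ is at least a positive constant times the largest relevant overlap.

Conversely, consider choosing the optimal action of a maximum-likelihood state in the support of the prior. A mistake in state $\theta$ requires $L_{\theta'}\ge L_\theta$ for some relevant pair $\{\theta,\theta'\}$. This event has $\mathbb P_\theta^N$-probability at most $O_N(\{\theta,\theta'\})$. So $\Delta_N$ is also at most a constant times the largest relevant overlap, which proves the first claim.

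Lemma 5(ii) with $c=c'=C_A$ gives $E_A\le C_A$. Thus a policy with $E_A=C_A$ for all $A$ is universally optimal.

For the converse, take a decision problem supported on $A$. The constant policy $r$ has $O_N(A)\le h_r(\lambda^A)^N$, so constant policies achieve rates arbitrarily close to $C_A$. A universally optimal policy must therefore have $E_A=C_A$. □

*Proof of Theorem 1(i).* Set $\eta:=N^{-1/2}$ and $\kappa:=1/N$, with $N$ large. Define

$$w^A_r(y):=e^{C_A}\prod_\theta g^r_\theta(y)^{\lambda^A_\theta},\qquad X_t^A:=\prod_{i\le t}w^A_{r_i}(y_i),\qquad \Phi_t:=\Big(\sum_A(X^A_t)^\eta\Big)^{1/\eta}.$$

In period $t$, let $\pi_A$ be proportional to $(X^A_{t-1})^\eta$. By (1), the platform can choose $r_t$ so that

$$\int\prod_A(w^A_{r_t})^{\pi_A}\,d\bar P^{r_t}=e^{\sum_A\pi_AC_A}\,h_{r_t}\Big(\sum_A\pi_A\lambda^A\Big)<1+\eta .$$

By continuity and compactness, finitely many systems suffice for all $\pi$, so the choice can be made measurably.

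By construction,

$$\frac{\Phi_t}{\Phi_{t-1}}=\Big(\sum_A\pi_A\,w^A_{r_t}(y_t)^\eta\Big)^{1/\eta}.$$

On $G^\kappa_{r_t}$, the numbers $\log w_{r_t}^A$ lie in an interval of length at most $K_\kappa$. Hoeffding's lemma therefore bounds the ratio there by $e^{\eta K_\kappa^2/8}\prod_A(w^A_{r_t})^{\pi_A}$. Elsewhere the ratio is at most $1/a_0$. Uniformly over past histories,

$$\int\frac{\Phi_t}{\Phi_{t-1}}\,d\bar P^{r_t}\le e^{\eta K_\kappa^2/8}(1+\eta)+\frac{\omega(\kappa)}{a_0}=1+o(1).$$

Since $\Phi_0=\binom M2^{\sqrt N}$, integrating period by period gives $\int\Phi_N\le e^{o(N)}$. For every pair,

$$O_N(A)\le\int\prod_\theta L_\theta^{\lambda^A_\theta}=e^{-NC_A}\int X^A_N\le e^{-NC_A}\int\Phi_N\le e^{-NC_A+o(N)} .$$

Lemma 1 completes the proof. □

*Proof of Theorem 1(ii).* Suppose that (1) fails at $\pi$. Write $\bar\lambda:=\sum_A\pi_A\lambda^A$ and $2\gamma:=\sum_A\pi_AC_A-H(\bar\lambda)>0$. Fix $\kappa$ with $\delta(\kappa)\le\gamma$.

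*Step 1: the length of the initial run.* Let $s_A$ be the unique maximizer of $H_A$, and set

$$\Psi_A(z):=\max_{s\in[0,1]}\{H_A(s)-(s-s_A)z\}.$$

By continuity and uniqueness, the maximizers in this expression converge to $s_A$ as $z\to0$. Hence $\Psi_A(z)\le C_A+o(|z|)$. Choose $\beta\in(0,1/2)$ so that, for every pair,

$$\Psi_A(z)\le C_A+\frac{\gamma|z|}{2\log(1/\kappa)}\qquad\text{whenever }|z|\le2\beta\log(1/\kappa).\tag{5}$$

Fix any policy, and put $n:=\lfloor\beta N\rfloor$ and $m:=N-n$.

*Step 2: some pair falls behind.* Let $\mathcal G$ be the set of $n$-period histories whose outcomes all lie in the sets $G^\kappa_{r_t}$. Let $L_\theta$ refer to these first $n$ periods. Integrating backwards and using (3),

$$\int_{\mathcal G}\prod_\theta L_\theta^{\bar\lambda_\theta}\ge e^{-n(H(\bar\lambda)+\gamma)}=\prod_A\big(e^{-n(C_A-\gamma)}\big)^{\pi_A}.$$

By Hölder's inequality, the left side is at most $\prod_A\big(\int_{\mathcal G}\prod_\theta L_\theta^{\lambda^A_\theta}\big)^{\pi_A}$. So some pair $A=\{\theta,\theta'\}$ satisfies

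$$\int_{\mathcal G}L_\theta^{s_A}L_{\theta'}^{1-s_A}\ge e^{-n(C_A-\gamma)}.\tag{6}$$

*Step 3: that pair cannot catch up.* Fix a history in $\mathcal G$ and let $z:=m^{-1}\log(L_\theta/L_{\theta'})$. Then $|z|\le(n/m)\log(1/\kappa)$, so (5) gives $m\Psi_A(z)\le mC_A+n\gamma/2$.

Apply Lemma 5(ii) to the last $m$ periods, with

$$a=L_\theta,\qquad a'=L_{\theta'},\qquad c=\Psi_A(z)+(1-s_A)z,\qquad c'=\Psi_A(z)-s_Az.$$

Its hypothesis holds because $sc+(1-s)c'=\Psi_A(z)+(s-s_A)z\ge H_A(s)$. Both $ae^{-mc}$ and $a'e^{-mc'}$ equal $L_\theta^{s_A}L_{\theta'}^{1-s_A}e^{-m\Psi_A(z)}$. Integrating over $\mathcal G$ and using (6),

$$O_N(A)\ge\exp\big(-NC_A+n\gamma/2-\xi_m\big).$$

Some pair satisfies this for infinitely many $N$. For that pair, $E_A\le C_A-\beta\gamma/2$, so the policy is not universally optimal. □

The next lemma is a standard property of likelihood-ratio quantizers (Tsitsiklis 1993; Murphy 2025, Lemma 1). I include a proof because its equality case is needed later.

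**Lemma 6.** *Under Assumption 1, for finite $k$, the value $\nu_k(\mu)$ is attained by a partition into between $2$ and $k$ nondegenerate intervals and a weight $s\in(0,1)$. The value $\nu_\infty(\mu)$ is attained by the full review. Each $\nu_k$ is continuous. If $f$ is strictly log-concave, every optimal binary partition is almost everywhere a partition into half-lines.*

*Proof.* For $a,b>0$ and $s\in(0,1)$,

$$a^sb^{1-s}=\min_{u>0}\{su^{1-s}a+(1-s)u^{-s}b\},$$

with the minimum at $u=b/a$. Given a partition, fix the minimizer $u_j$ for each cell of positive probability. Reassign each signal $x$ to a cell minimizing

$$su_j^{1-s}f(x+\mu)+(1-s)u_j^{-s}f(x-\mu).$$

This does not increase the Hellinger integral. After division by $f(x+\mu)$, the expressions are affine in the likelihood ratio, which is nondecreasing in $x$. The new cells can therefore be taken to be intervals.

If $f$ is strictly log-concave and a binary partition is informative, then $u_1\ne u_2$ and ties occur at no more than one signal. The reassignment is then a strict improvement unless it changes only a null set.

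The Hellinger integral of an interval partition is jointly continuous in $\mu$, $s\in[0,1]$, and the ordered thresholds in $[-\infty,\infty]^{k-1}$. Indeed, each cell's term is at most the sum of its two probabilities, and these vanish together. This gives attainment and continuity. Since $\nu_k(\mu)>0$, the optimum has at least two cells and an interior weight.

For $k=\infty$, Hölder's inequality shows that the full review is optimal. Continuity follows from dominated convergence. □

*Proof of Proposition 1.* Write the states as $\theta_1<\dots<\theta_M$. Let $v_{t,i}\le v$ be the total variation distance between reviewer $t$'s outcome distributions in states $\theta_i$ and $\theta_{i+1}$. If her thresholds are $\tau_{t,j}$, then

$$v_{t,i}\le\sum_j\big[F(\tau_{t,j}-\theta_i)-F(\tau_{t,j}-\theta_{i+1})\big].$$

The sum over $i$ telescopes and is at most $k-1$. Thus $\sum_tv_{t,i}\le N(k-1)/(M-1)$ for some $i$. The overlap for that pair is at least

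$$\prod_t(1-v_{t,i})\ge\exp\Big(-\sum_t\frac{v_{t,i}}{1-v}\Big).$$

The result follows from Lemma 1. □

*Proof of Lemma 2.* Convolutions of log-concave functions are log-concave (Prékopa 1973). Hence each $\phi_j$, and so each $\psi_j$, is concave. They are continuously differentiable because $f$ is continuous and positive. At benchmark $b$, a submitted rating equals $j$ with probability $e^{\phi_j(\theta-b)}$ in state $\theta$.

Define $m$ by

$$s(m-\mu)+(1-s)(m+\mu)=s\theta+(1-s)\theta'.$$

Since $\theta'-\theta\ge2\mu$, we have $\theta\le m-\mu<m+\mu\le\theta'$. A concave function lies above its chord on $[\theta,\theta']$ and below its tangents. For every $b$ and $j$, therefore,

$$s\phi_j(\theta-b)+(1-s)\phi_j(\theta'-b)\le\psi_j(m-b)\le\psi_j(0)+\zeta_j(m-b).\tag{7}$$

Consider any history, with submitted ratings $j_1,\dots,j_n$, and put $\eta_i:=R/(\bar\zeta\sqrt i)$. Projection does not increase the distance to $m$, so

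$$\zeta_{j_i}(m-b_i)\le\frac{(b_i-m)^2-(b_{i+1}-m)^2}{2\eta_i}+\frac{\eta_i\bar\zeta^2}2 .$$

Summing by parts, with $(b_i-m)^2\le R^2$, gives

$$\sum_{i\le n}\zeta_{j_i}(m-b_i)\le\frac{R^2}{2\eta_n}+\frac{\bar\zeta^2}{2}\sum_{i\le n}\eta_i\le\tfrac32R\bar\zeta\sqrt N.\tag{8}$$

By (7) and (8), the probabilities of this history $y$ satisfy

$$\mathbb P^N_\theta(y)^s\,\mathbb P^N_{\theta'}(y)^{1-s}\le e^{\frac32R\bar\zeta\sqrt N}(1-p)^{N-n}\prod_{i\le n}p\,e^{\psi_{j_i}(0)}.$$

The right side no longer involves the benchmarks. Summing over all $y\in\{\emptyset,1,\dots,k\}^N$, and using $\min\{a,b\}\le a^sb^{1-s}$, proves the lemma. □

*Proof of Theorem 2.* The upper bound is Lemma 1 and (2), applied to a closest relevant pair.

Suppose that a finite $k$ is optimal, and take the partition and weight from Lemma 6. Then $\sum_je^{\psi_j(0)}=1-\nu_k(\mu)$. Every relevant pair is at distance at least $2\mu$, so Lemma 2 gives $E_A\ge C(\mu)$ for all of them.

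Suppose instead that $k=\infty$ is optimal, with weight $s$. For a relevant pair, define $m$ as in the previous proof. The chord inequality for $\log f$ gives

$$f(x-\theta)^sf(x-\theta')^{1-s}\le f(x-m+\mu)^sf(x-m-\mu)^{1-s}.$$

Integrating shows that full reviews have $O_N(A)\le(1-p_\infty\nu_\infty(\mu))^N$. In both cases, Lemma 1 shows that the upper bound is attained. □

### A.3 Proofs for Section 4

Throughout this subsection, $f$ is even. Let

$$\ell(w):=\log\frac w{1-w},\qquad J_*(w):=\frac{w(1-w)\ell(w)}{2w-1},\qquad\rho(x):=\frac{J_*(F(x))}{f(x)},$$

with $J_*(1/2):=1/2$. The function $\rho$ is even.

**Lemma 7.** *If a threshold $\tau>0$ attains $\nu_2(\mu)$, then $\rho(\tau+\mu)<\rho(|\tau-\mu|)$.*

*Proof.* Write $d(q\|w)$ for the relative entropy between Bernoulli distributions. By (4) without truncation, the Chernoff information between Bernoulli parameters $w_-<w_+$ is the common value of $d(q\|w_-)$ and $d(q\|w_+)$ at the unique $q$ that equates them.

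For $q\in(0,1)$ and $E>0$, let $w_-(q,E)<q<w_+(q,E)$ solve $d(q\|w)=E$, and put

$$W(q,E):=F^{-1}(w_+(q,E))-F^{-1}(w_-(q,E)).$$

A threshold with Chernoff information $E$ exists for the states $\pm\mu$ exactly when $W(q,E)=2\mu$ for some $q$. For each $q$, the function $W(q,\cdot)$ increases continuously from $0$ to $\infty$.

Let $(q,E)$ correspond to the optimal threshold $\tau$, so that $w_\pm=F(\tau\pm\mu)$. Then $q$ minimizes $W(\cdot,E)$. Otherwise we would have $W(q',E')=2\mu$ for some $q'$ and some $E'>E$.

Since $\tau>0$, we have $d(\frac12\|w_+)>d(\frac12\|w_-)$. The difference $d(\cdot\|w_+)-d(\cdot\|w_-)$ is strictly decreasing, so $q>1/2$.

By implicit differentiation, the first-order condition $\partial_qW=0$ says that

$$T(w):=\frac{w(1-w)}{f(F^{-1}(w))}\cdot\frac{\ell(w)-\ell(q)}{w-q}$$

takes the same value at $w_+$ and $w_-$. Let $S(u):=\sinh(u/2)/(u/2)$. The identity

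$$w-q=2\sqrt{w(1-w)q(1-q)}\,\sinh\frac{\ell(w)-\ell(q)}2,$$

applied at $q$ and at $1/2$, gives

$$T(w)=\frac{\rho(F^{-1}(w))}{\sqrt{q(1-q)}}\cdot\frac{S(\ell(w))}{S(\ell(w)-\ell(q))}.$$

The function $\log S$ is strictly convex, since the second derivative of $\log(\sinh u/u)$ is $u^{-2}-\sinh^{-2}u>0$. As $\ell(q)>0$, the last factor is strictly increasing in $w$. The equality $T(w_+)=T(w_-)$ therefore forces $\rho(\tau+\mu)<\rho(\tau-\mu)$. □

**Lemma 8.** *Under Assumptions 1 and 2, $\rho$ is nondecreasing on $[0,\infty)$.*

*Proof.* Work on $w\in(1/2,1)$, with $x=F^{-1}(w)$ and $\ell=\ell(w)$. Put $J(w):=f(x)$. Then $J'=-V'(x)$ and $J''=-V''(x)/J$.

We have $J_*=\ell/(2\sinh\ell)$ and $d\ell/dw=2(1+\cosh\ell)$. Differentiating with respect to $w$, and writing $t=\ell/2$,

$$J_*'=\frac{\sinh\ell-\ell\cosh\ell}{\cosh\ell-1},\qquad \chi:=-J_*J_*''=2t\coth t\cdot\frac{\sinh t\cosh t-t}{\sinh^3t/\cosh t}.$$

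The factor $t\coth t$ is increasing. In the last fraction, the numerator and denominator vanish at $t=0$. The ratio of their derivatives is $2/(3-\tanh^2t)$, which is increasing, so the fraction is increasing too. Thus $\chi$ is positive and increasing.

Let $\tilde\rho:=J_*/J$ and $U:=J^2\tilde\rho'=J_*'J+J_*V'(x)$. Then

$$U'=V''(x)\,\tilde\rho-\chi/\tilde\rho .\tag{9}$$

Since $V'\ge0$, we have $U\ge J_*'J$. This lower bound tends to zero as $w\downarrow1/2$, because $J_*'\to0$. It also tends to zero as $w\uparrow1$. Indeed, $|J_*'|=O(\ell)$, and $\ell\le-\log(1-F(x))\le V(x+1)=O(x^2)$, whereas $J=f(x)$ decays at least exponentially.

Suppose that $U<0$ somewhere, and take a maximal open interval on which this holds. By continuity and the bounds above, $U$ tends to zero at both ends of that interval. On the interval, $\tilde\rho$ is decreasing. Since $V''$ is nonnegative and nonincreasing, (9) shows that $U'$ is nonincreasing there.

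Thus $U$ is concave on the interval with zero boundary values, and so it is nonnegative. This is a contradiction. Hence $U\ge0$ and $\tilde\rho$ is nondecreasing. □

*Proof of Theorem 3(i).* By Lemmas 6–8 and symmetry, the threshold zero attains $\nu_2(\mu)$ for every $\mu>0$. Its optimal weight is $s=1/2$, so

$$\nu_2(\mu)=1-2\sqrt{F(\mu)F(-\mu)}.$$

For this partition, $\phi_1(z)=\log F(-z)$ and $\phi_2(z)=\log F(z)$. Hence $\zeta_1=-\zeta_2$, and the sliding scale is the up-and-down rule for every value of $\mu$.

Lemma 2 can therefore be applied to each pair $A$ with $\mu$ equal to half of that pair's distance. It gives $E_A\ge C_A$ for every pair, and Lemma 1 finishes the proof. □

*Proof of Theorem 3(ii).* Fix $\alpha>2$.

*Step 1: a distant pair needs the threshold zero.* Let $m:=(1-F)/f$. Integration by parts gives, as $x\to\infty$,

$$m(x)=\frac{x^{1-\alpha}}\alpha\Big(1-\frac{\alpha-1}\alpha x^{-\alpha}+O(x^{-2\alpha})\Big).$$

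Also $m'=\alpha x^{\alpha-1}m-1$ and $\ell(F(x))\sim x^\alpha$. It follows that

$$\big(m\,\ell(F)\big)'=m'\,\ell(F)+\frac1F\longrightarrow\frac1\alpha .$$

Now $\rho=\frac F{2F-1}\,m\,\ell(F)$. The first factor tends to one and has an exponentially small derivative, so $\rho'\to1/\alpha$.

Choose $\mu_A$ so large that $\rho(y)\ge\rho(x)$ whenever $y\ge\mu_A$ and $0\le x\le y$. By Lemmas 6 and 7, the only optimal binary partition for $A:=\{\pm\mu_A\}$ is the one at zero, up to labels and null sets.

*Step 2: a close pair needs a different threshold.* Taking $s=1/2$, the learning efficiency of a threshold $\tau$ is at least

$$1-\cos\Big(\arcsin\sqrt{F(\tau+\mu)}-\arcsin\sqrt{F(\tau-\mu)}\Big)\sim\frac{\mu^2}2\cdot\frac{f(\tau)^2}{F(\tau)(1-F(\tau))}\qquad(\mu\to0).$$

At $\tau=0$ the efficiency equals the expression on the left. Since $\alpha>2$,

$$\frac{f(\tau)^2}{F(\tau)(1-F(\tau))}=4f(0)^2\big(1+4f(0)^2\tau^2+o(\tau^2)\big)\qquad(\tau\to0).$$

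So there is a $\mu_B<\mu_A$ for which the threshold zero is strictly suboptimal. Put $B:=\{\pm\mu_B\}$ and $\Theta:=A\cup B$.

*Step 3: answers that are ambiguous for $A$.* Identify a binary system with the vector $z\in[0,1]^4$ of probabilities of its first cell. The set of such vectors is compact by Lyapunov's convexity theorem.

Let $c_A(z):=\max_s\{-\log h_z(s)\}$ be the Chernoff information of the system for $A$. It is continuous on this set. By Step 1, it is maximized only at the two vectors describing the partition at zero. Near those vectors, let $Q_z$ be the untruncated tilt with the maximizing weight $s$. This tilt is continuous in $z$, and (4) gives

$$D(Q_z\|P^z_{\pm\mu_A})=c_A(z)\le C_A .$$

When $p_2=1$ and $z$ is the partition at zero, $Q_z$ is a fair coin. Step 2 then gives

$$D(Q_z\|P^z_{\pm\mu_B})=-\log\big(2\sqrt{F(\mu_B)F(-\mu_B)}\big)<C_B .$$

The divergence and $C_B$ are both continuous in $p_2$. The strict inequality between them therefore persists for all $p_2$ above some $\bar p<1$.

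Fix such a $p_2$. By continuity and compactness, there are $\gamma>0$ and a neighborhood $\mathcal N$ of the two maximizers, with coordinates bounded away from $0$ and $1$, such that

- for $z\in\mathcal N$, $D(Q_z\|P^z_{\pm\mu_B})\le C_B-\gamma$; and
- for $z\notin\mathcal N$, $c_A(z)\le C_A-2\gamma$.

Choose $\kappa$ so small that $\delta(\kappa)\le\gamma$ and no outcome of a system in $\mathcal N$ is truncated. For $z\notin\mathcal N$, Lemma 5(i) supplies a tilt $Q_z$ with $D(Q_z\|P^z_{\pm\mu_A})\le C_A-\gamma$. Its divergences from $P^z_{\pm\mu_B}$ are at most $K_\kappa$.

*Step 4: every policy fails one of the pairs.* Let $\beta:=\gamma/(2(K_\kappa+\gamma))$. Fix a policy and draw outcomes from the tilts $Q_z$.

If at least a fraction $\beta$ of the questions lie outside $\mathcal N$, the average divergence from each state of $A$ is at most $C_A-\beta\gamma$. Otherwise, the average divergence from each state of $B$ is at most $C_B-\gamma/2\le C_B-\beta\gamma$.

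One of these two cases occurs together with the event of Lemma 4 with $\mathbb Q$-probability at least $1/4$. Consequently,

$$e^{NC_A}O_N(A)+e^{NC_B}O_N(B)\ge\tfrac14\exp\big(\beta\gamma N-K_\kappa\sqrt{8N}\big).$$

Thus $E_A<C_A$ or $E_B<C_B$, and the policy is not universally optimal. □

*Proof of Corollary 1.* Normalize the variance to one, and put $y:=\nu_\infty(\mu)=1-e^{-\mu^2/2}$. The quantity $4F(\mu)F(-\mu)$ is the probability that two independent standard normal variables fall outside $[-\mu,\mu]^2$. Polar coordinates, and the inequality $(1-y)^{t^2}\le1-t^2y$ for $t\in[0,1]$, give

$$4F(\mu)F(-\mu)=\frac4\pi\int_0^1\frac{(1-y)^{1+t^2}}{1+t^2}\,dt\le(1-y)\Big(1-\big(\tfrac4\pi-1\big)y\Big)\le\Big(1-\tfrac2\pi y\Big)^2 .$$

Hence $\nu_2(\mu)\ge\frac2\pi\nu_\infty(\mu)$ for all $\mu$. As $\mu\to0$, we have $\nu_2(\mu)\sim\mu^2/\pi$ and $\nu_\infty(\mu)\sim\mu^2/2$. Both claims now follow from Theorems 2 and 3(i). □

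### A.4 Proofs for Section 5

*Proof of Proposition 2.* Take two qualities at distance $2\mu'$, where $2\mu<2\mu'\le R$. No score is within $\mu$ of both, so the larger of the two error probabilities is at least half their overlap. Lemma 5(ii) bounds the upper limit of the exponent by $C(\mu')$. Letting $\mu'\downarrow\mu$ and using the continuity in Lemma 6 gives the upper bound $C(\mu)$.

For the lower bound, run the optimal policy of Theorem 2 on the enlarged interval $[\underline\theta-2\mu,\overline\theta+2\mu]$. For every history, the log-likelihood $l(\theta)$ is concave on $\mathbb R$. Hence $l(x+\mu)-l(x-\mu)$ is continuous and nonincreasing in $x$. Let $\hat\theta$ be the largest $x\in[\underline\theta,\overline\theta]$ at which this difference is nonnegative, or $\underline\theta$ if there is none.

If $\hat\theta>\theta+\mu$, then $l(\theta+2\mu)\ge l(\theta)$. If $\hat\theta<\theta-\mu$, then $l(\theta-2\mu)>l(\theta)$. Under $\mathbb P^N_\theta$, each event has probability at most the overlap of a pair at distance $2\mu$ in the enlarged interval. By Lemma 2, or by the bound for full reviews in the proof of Theorem 2, this overlap is at most $e^{-NC(\mu)+O(\sqrt N)}$, uniformly in $\theta$. □
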